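\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PJ}{\mathbf{P}_{J}}
\newcommand{\tv}[1]{\left\|#1\right\|_{TV}}

\title{The Bias--Variance Frontier of Survival Density Estimation\\ when the Censoring Distribution is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bias of a wavelet density estimator can be made as small as desired by raising the resolution, at a price in variance. This remains true for right-censored data if the censoring distribution $G$ is known. We determine what is left of it when $G$ is unknown.

\medskip

We consider densities on $[0,1]$ in a periodic Sobolev ball of integer order $s$, and all censoring laws that have a continuous density and satisfy $1-G(1)\geq c$. Among all estimators that use $N$ observations and have integrated variance at most $V\geq1/N$, we find the least worst-case $\mathbb{L}_2$ norm of the bias, up to constant factors. It is $(NV)^{-s}$ if $G$ is known. If $G$ is unknown and $V$ is at most a fixed power of $N$, a floor has to be added. The floor is $(N\log N)^{-2s/(2s+1)}$ on a ball of sufficiently large radius. For densities bounded away from zero it is
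\[
\Big(\frac{\sqrt{\log NV}}{N}\Big)^{s}\exp\Big(-2\sqrt{s\gamma\log NV}\Big)\,,\qquad \gamma=\log\frac{1+\sqrt c}{1-\sqrt c}\,.
\]
Explicit wavelet estimators attain both bounds.

\medskip

At their resolution $2^J\asymp N/\log N$, the estimator of Schnaidt Grez and Vidakovic has worst-case bias of order $(N\log N)^{-1/2}$ on these classes. Our results give the exact order to which this can be reduced with a variance of order $1/\log N$.
\end{abstract}

\section{Introduction}

A density has no unbiased non-parametric estimator \cite{Rosenblatt}, but the obstacle is mild. An orthogonal series estimator is unbiased for a projection of the density, and a finer projection trades bias for variance without limit. This is the basis of undersmoothing, and of the practice of averaging many estimates that are noisy but nearly unbiased.

\medskip

Under right censoring one observes $Y_i=\min(X_i,T_i)$ and $\delta_i=\mathbf{1}_{(X_i\leq T_i)}$ for $i=1,\dots,N$. The lifetimes $X_i$ have density $f$ and cdf $F$, the censoring times $T_i$ have density $g$ and cdf $G$, and all these variables are independent. Schnaidt Grez and Vidakovic (2017) \cite{SV} iterate a bias correction and arrive at a \emph{partial-data} estimator, a periodic wavelet series in which observation $i$ has weight $\delta_i/(N(1-G(Y_i)))$. They use the very fine resolution $2^J\asymp N/\log N$. For known $G$ and a periodic density of smoothness $s$, the integrated variance is then $\mathcal{O}(1/\log N)$ and the bias has $\mathbb{L}_2$ norm $\mathcal{O}((\log N/N)^s)$.\footnote{Propositions 1 and 2 of \cite{SV} state the rate $(\log N/N)^s$ for the mean integrated squared error. That cannot hold, since the minimax rate is $N^{-2s/(2s+1)}$. For known $G$ it is a valid bound on the norm of the bias, and we examine it in that form.} They then replace $G$ by its Kaplan--Meier estimate and conclude that, under a lower bound on the censoring survival function, nothing is lost by not knowing $G$.

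\medskip

We examine how far this conclusion can be made true by any estimator. For each variance budget we find the order of the least possible worst-case bias. When $G$ is unknown the trade of bias for variance meets a floor, and the height of the floor depends on whether $f$ may vanish. If it may, no estimator has bias $\mathcal{O}((\log N/N)^s)$ for $s\geq2$, whatever its variance. If $f$ is bounded away from zero, that bias is attained by a new estimator, and the floor lies below $N^{-s}$ by a factor that is exponential in $\sqrt{\log N}$.

\medskip

We assume that the lifetimes lie in the known interval $[0,1]$, that $f$ belongs to a periodic Sobolev ball, that $g$ is continuous and that $1-G(1)\geq c>0$. The result for densities that may vanish needs a ball of large enough radius. The result for positive densities covers variances up to a fixed power of $N$.

\subsection{Overview of earlier work}

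For censored data, Antoniadis, Gr\'egoire and Nason (1999) \cite{AGN} and Li (2007) \cite{Li} obtained optimal rates for the mean integrated squared error of wavelet estimators, and Efromovich (2001) \cite{Efromovich} obtained the sharp constant with a series estimator. These results concern the point where squared bias and variance balance. At that point the knowledge of $G$ does not change the rate.

\medskip

The bias of the Kaplan--Meier estimator was bounded by Gill (1980) \cite{Gill} and Zhou (1988) \cite{Zhou}, and computed by Stute (1994) \cite{Stute}; see \cite{ME} for recent bounds of this kind. Stute and Wang (1994) \cite{SW} and Khan and Shaw (2013) \cite{KS} reduce it by jackknifing. These works analyze particular estimators.

\medskip

Lower bounds on the bias--variance trade-off that apply to all estimators are due to Low (1995) \cite{Low} for functionals, and to Derumigny and Schmidt-Hieber (2023) \cite{DSH} for integrated bias and variance in Gaussian white noise. The latter is the closest formulation to ours, and Proposition \ref{p1} is its counterpart for densities. Our contribution is the two floors in Propositions \ref{p2} and \ref{p3}, for which we know of no earlier upper or lower bound of the right order.

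\medskip

Several of our tools come from other areas. Bias reduction by polynomial approximation is developed by Wu and Yang (2016) \cite{WY} and Jiao and Han (2017) \cite{JH}, and Hadamard's convexity theorem is used for lower bounds by Polyanskiy, Suresh and Wu (2017) \cite{PSW}. Zeng, Balakrishnan, Han and Kennedy (2024) \cite{Zeng} prove a lower bound for treatment effects in which the scale $1/(N\log N)$ arises from a rational function with a nearby pole. The lower bound of Proposition \ref{p2} uses the same device. Lemma \ref{l1} rests on the Markov--Krein transform, and the random walk in it is modelled on the hook walks of Kerov (1993) \cite{Kerov} and Romik (2003) \cite{Romik}. The estimator for Proposition \ref{p3} uses the reflection of Hestenes (1941) \cite{Hestenes} and a $U$-statistic correction in the spirit of Robins et al.\ (2008) \cite{Robins}.

\subsection{About the wavelet basis}

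Fix an integer $s\geq1$. Let $W^s$ be the space of $1$-periodic functions with $s$ weak derivatives that are square integrable over a period. Let $\phi^{per}_{Jk}$, $0\leq k<2^J$, be the periodized scaling functions of a Daubechies basis with more than $s$ vanishing moments. For a finite signed measure $\nu$ on $[0,1]$ put
\[
\PJ\nu=\sum_{k}\Big(\int\phi^{per}_{Jk}\,d\nu\Big)\phi^{per}_{Jk}\,.
\]
We identify a measure with its density when it has one, so that $\PJ$ is an orthogonal projection on $\mathbb{L}_2[0,1]$. Write $\tv{\nu}=|\nu|([0,1])$. We use two standard estimates (see \cite{Hardle}):
\begin{equation}\label{wav}
\|\PJ\nu\|_2\leq C2^{J/2}\tv{\nu}\,,\qquad \|\PJ f-f\|_2\leq C2^{-Js}\|f^{(s)}\|_2\quad(f\in W^s)\,.
\end{equation}

\section{The Bias--Variance Frontier for right-censored data}

\subsection{Problem statement and assumptions.}

Fix $L>0$, $m\in[0,1)$ and $c\in(0,1)$. Write $\bar F=1-F$, and similarly for other cdfs. Define
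\begin{align*}
\mathcal{F}_m&=\big\{f\in W^s:\ \textstyle\int_0^1f=1,\ f\geq m,\ \|f^{(s)}\|_2\leq L\big\}\,,\\
\mathcal{G}&=\big\{G:\ G\text{ has a continuous density on }[0,\infty),\ \bar G(1)\geq c\big\}\,.
\end{align*}
The members of $\mathcal F_m$ are regarded as densities on $[0,1]$. They satisfy $|f(x)-f(x')|\leq L|x-x'|^{1/2}$ and $f\leq1+L$. Up to the values of the constants, $\bar G(1)\geq c$ is the condition $\bar G(y)\geq C_Te^{-\alpha_1y}$ on $[0,1)$ of \cite{SV}.

\medskip

An estimator $\hat f$ is a measurable, possibly randomized, function of the sample with values in $\mathbb{L}_2[0,1]$, such that $\E\|\hat f\|_2<\infty$ throughout the model. The \emph{frontier} is
\begin{equation}\label{frontier}
\mathcal{B}_m(N,V)=\inf\Big\{\sup_{\mathcal{F}_m\times\mathcal{G}}\|\E\hat f-f\|_2\ :\ \sup_{\mathcal{F}_m\times\mathcal{G}}\E\|\hat f-\E\hat f\|_2^2\leq V\Big\}\,.
\end{equation}
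The frontier $\mathcal{B}_m^{G}(N,V)$ for known $G$ is defined in the same way, with $\{G\}$ in place of $\mathcal{G}$.

\medskip

All statements are for $N$ larger than a constant. This constant, the generic constant $C$, and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s,L,m,c$, the wavelet, and the exponent $\kappa$ of Proposition \ref{p3}. They do not depend on $N$, $V$, $f$ or $G$.

\subsection{Correcting the Kaplan--Meier weights.}\label{weights}

Let $H$ be the cdf of $Y$, so that $\bar H=\bar F\bar G$. Let $Y_{(1)}<\dots<Y_{(N)}$ be the ranked sample, with indicators $\delta_{(i)}$. The Kaplan--Meier measure $\hat F$ gives $Y_{(i)}$ the mass
\begin{equation}\label{km}
W_i=\frac{\delta_{(i)}}{N}\prod_{j<i}\Big(1+\frac{1-\delta_{(j)}}{N-j}\Big)\,,
\end{equation}
and the partial-data estimator for unknown $G$ is $\hat f^{PD}=\PJ\hat F$.

\medskip

To a binary word $e_1,e_2,\dots$ attach the following random walk:
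\begin{equation}\label{walk}
Z_0=0\,,\qquad Z_j=\begin{cases}0&\text{with probability }e_j/(Z_{j-1}+1)\,,\\ Z_{j-1}+1&\text{otherwise.}\end{cases}
\end{equation}
Run it on the word $e_j=1-\delta_{(j)}$, put $M_i=Z_{i-1}+N-i+1$, and let $\E^*$ denote expectation over the walk given the data. Let
\begin{equation}\label{bern}
P(u)=\sum_{j=0}^Na_j\binom Nju^j(1-u)^{N-j}\,,\qquad a_0=1\,,
\end{equation}
be any polynomial of degree at most $N$ with $P(0)=1$. Define $\hat F^P$ as the signed measure that gives $Y_{(i)}$ the mass
\[
W_i^P=\delta_{(i)}\,\E^*\Big[\frac{1-a_{M_i}}{M_i}\Big]\,.
\]
Given the $a_j$, all these weights can be computed in $\mathcal{O}(N^2)$ operations.

\begin{lemma}\label{l1}
Let $f$ be a density on $[0,1]$ and $G\in\mathcal G$.
\begin{enumerate}[(a)]
\item $\delta_{(i)}\E^*[1/M_i]=W_i$. Thus $P(u)=(1-u)^N$ gives $\hat F^P=\hat F$.
\item For each $t$ with $H(t)<1$ there is a probability measure $\pi_t$ on $[\bar H(t),1]$, with $\int u^{-1}d\pi_t(u)=1/\bar G(t)$, such that for all $N$ and $P$ the measure $\E\hat F^P$ has density
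\[
f(t)\Big(1-\bar G(t)\int\frac{P(u)}{u}\,d\pi_t(u)\Big)\,.
\]
\item $\|\E\hat F^P-F\|_{TV}\leq c^{-1}\max_{0\leq u\leq1}u|P(u)|$.
\end{enumerate}
\end{lemma}

The derivation is in Appendix \ref{appA}. By (a) and (b), the density of $\E\hat F$ lies between $f(1-H^N)$ and $f$, which is the bound of Zhou \cite{Zhou}.

\subsection{The frontier assuming $G$ is known.}

\begin{proposition}\label{p1}
For $m\in[0,1)$, $G\in\mathcal{G}$ and $1/N\leq V<\infty$,
\[
\mathcal{B}^G_m(N,V)\asymp(NV)^{-s}\,.
\]
\end{proposition}

Appendix \ref{appB} contains the proof. The upper bound is attained by the estimator of \cite{SV} with $2^J\asymp NV$. For known $G$, then, their bias correction cannot be improved in order at any resolution.

\subsection{The frontier assuming $G$ is unknown.}

\subsubsection{Densities that may vanish.}

\begin{proposition}\label{p2}
There is $L_0=L_0(s)$ such that, for $L\geq L_0$ and $1/N\leq V\leq\infty$,
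\[
\mathcal{B}_0(N,V)\asymp(NV)^{-s}+(N\Lambda)^{-\frac{2s}{2s+1}}\,,\qquad\Lambda=\min\{N,\log(N^2V)\}\,.
\]
\end{proposition}

Appendix \ref{appC} contains the proof. The upper bound is attained by $\PJ\hat F^P$, with $P$ a Fej\'er kernel of degree of order $\sqrt{N\Lambda}$.

\subsubsection*{Remarks}
\begin{enumerate}[(i)]
\item If $V$ is at most a power of $N$, then $\Lambda\asymp\log N$. The frontiers for known and unknown $G$ have the same order exactly when $NV\lesssim(N\log N)^{2/(2s+1)}$. The resolution $N^{1/(2s+1)}$ that minimizes the risk is in this range. The resolution $N/\log N$ is outside it for every $s\geq1$.
\item With no restriction on the variance, the least bias has order $N^{-4s/(2s+1)}$. No finite smoothness brings it down to $N^{-2}$.
\end{enumerate}

\subsubsection{Densities bounded away from zero.}

\begin{proposition}\label{p3}
Let $m\in(0,1)$, $L>0$, $\kappa>0$ and $\gamma=\log\frac{1+\sqrt c}{1-\sqrt c}$. For $1/N\leq V\leq N^{\kappa}$,
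\[
\mathcal{B}_m(N,V)\asymp(NV)^{-s}+\Big(\frac{\sqrt\ell}{N}\Big)^{s}\exp\big(-2\sqrt{s\gamma\ell}\,\big)\,,\qquad\ell=\log(NV)\,.
\]
\end{proposition}

Appendix \ref{appD} contains the estimator and the proof.

\subsubsection*{Remarks}
\begin{enumerate}[(i)]
\item Here the two frontiers have the same order exactly when $V\lesssim(\log N)^{-1/2}\exp(2\sqrt{\gamma\log N/s})$. In particular they do for all bounded $V$.
\item The form of the floor can be read as follows. At distance $x$ from the right endpoint, smoothness determines $f$ up to an error of order $x^s$. To remove this error one must divide by $\bar G(1-x)$, an unknown number in $[c,1]$. A polynomial of degree $k$ does so with relative error $e^{-\gamma k}$, and for $x<1/N$ it multiplies the variance by about $(k/(Nx))^k$. Degree $k$ is therefore affordable down to $x\approx ke^{-\ell/k}/N$. The floor is the order of the largest value of $(k/N)^se^{-s\ell/k-\gamma k}$.
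\item Large values of $V$ matter when $M$ estimates from independent samples of size $N$ are averaged, since this divides the variance by $M$ and leaves the bias unchanged. The average can attain the pooled minimax risk $(NM)^{-2s/(2s+1)}$ exactly when the frontier is $\mathcal{O}((NV)^{-s})$ at $NV\asymp(NM)^{1/(2s+1)}$. For known $G$ this holds for all $M$. In the setting of Proposition \ref{p2} it holds if and only if $M=\mathcal{O}(N\log^2N)$. In that of Proposition \ref{p3} it holds for $M\leq N^{2s}$ and fails for $M\asymp N^{2s+\epsilon}$ with $\epsilon>0$.
\end{enumerate}

\section{Comparison with the Partial-Data Estimator.}

Take $J=\lfloor\log_2N-\log_2\log N\rfloor$, as in \cite{SV}. The integrated variance of $\hat f^{PD}$ is $\mathcal{O}(1/\log N)$ by Lemma \ref{l2} below. On every class $\mathcal{F}_m\times\mathcal{G}$, its worst-case bias has order $2^{J/2}/N\asymp(N\log N)^{-1/2}$.

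\medskip

The upper bound follows from Lemma \ref{l1}(c) and (\ref{wav}), because $u(1-u)^N\leq1/N$. For the lower bound let $f\equiv1$, and let $T$ fall in $(1-2/N,1-1/N)$ with probability $1-c$ and beyond $1$ otherwise. The measure $F-\E\hat F$ is then supported in $[1-2/N,1]$. Its total mass is at least
\[
N^{-1}\Prob(\delta_{(N)}=0)\geq N^{-1}(1-c)(1-2/N)^{N-1}\,.
\]
Its projection $f-\E\hat f^{PD}$ has the same integral and a support of measure $\mathcal{O}(2^{-J})$. The Cauchy--Schwarz inequality gives the claim. Table \ref{tab} compares this rate with the frontiers.

\begin{table}[!htb]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & $m=0$, $L\geq L_0$ & $m>0$\\
\hline\hline
$G$ known, best estimator & $(\log N/N)^s$ & $(\log N/N)^s$\\
\hline
$G$ unknown, $\hat f^{PD}$ & $(N\log N)^{-1/2}$ & $(N\log N)^{-1/2}$\\
\hline
$G$ unknown, best estimator & $(N\log N)^{-2s/(2s+1)}$ & $(\log N/N)^s$\\
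\hline
\end{tabular}
\caption{Exact order of the worst-case $\mathbb{L}_2$ bias for a variance budget $V\asymp1/\log N$.}\label{tab}
\end{table}

\section{Conclusions and Discussion.}

Not knowing the censoring distribution costs nothing in order at the resolution that minimizes the risk, but it limits undersmoothing. We have found the order of this limit on two classes of densities. In the first, the obstacle is a small group of late lifetimes that the sample may miss entirely. In the second, it is censoring concentrated just before the right endpoint.

\medskip

The lower bounds extend to all larger classes, including non-periodic Sobolev balls. The upper bound of Proposition \ref{p3} uses periodicity to carry information from the left endpoint to the right one, and we do not claim it without that assumption. Its lower bound uses censoring densities that are continuous but not uniformly bounded, so a known bound on $g$ may lower that floor. Our estimators depend on the parameters of the class and can take negative values. We have not studied their behavior at moderate sample sizes.

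\appendix

\section{Derivation of the corrected estimator and auxiliary bounds.}\label{appA}

\subsection*{Proof of Lemma \ref{l1}}

For $j<N$, one step of (\ref{walk}) gives
\[
\E^*\Big[\frac1{Z_j+N-j}\,\Big|\,Z_{j-1}\Big]=\frac1{Z_{j-1}+N-j+1}\Big(1+\frac{e_j}{N-j}\Big)\,.
\]
Iterating this and comparing with (\ref{km}) proves (a).

\medskip

For (b) we first interpret the walk on a fixed word $e_1,\dots,e_n$. Give the indices independent uniform marks in $[0,1]$, keep those with mark at most $v$, and list them by increasing mark. Let $w_n(v)$ be the probability that $e_i=1$ for every index $i$ that is an upper record of this list. Conditioning on the mark of index $n$ gives
\[
w_n(v)=(1-v)w_{n-1}(v)+e_n\int_0^vw_{n-1}(z)\,dz\,,\qquad w_0=1\,.
\]
This operation sends $(1-v)^k$ to $(1-\frac{e_n}{k+1})(1-v)^{k+1}+\frac{e_n}{k+1}$, exactly as (\ref{walk}) does. Hence $w_n(v)=\E^*(1-v)^{Z_n}$.

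\medskip

Now fix $t$ with $H(t)<1$, take a sample of size $n$, and let $e_j=1$ when the $j$-th ranked observation is censored and smaller than $t$. The kept observations, listed by their marks, form an iid sequence whose length is binomial with parameters $n$ and $v$. Therefore
\begin{equation}\label{pgf}
\E(1-v)^{Z_n}=\sum_{j=0}^n\binom njv^j(1-v)^{n-j}p_j\,,
\end{equation}
where $p_j$ is the probability that every upper record among $j$ iid observations is censored and smaller than $t$. Let $dH_0=\bar F\,dG$ be the sub-distribution of the censored observations. Splitting the sequence at its records gives, for $|z|<1$,
\[
\sum_{j\geq0}p_jz^j=\sum_{r\geq0}\int_{y_1<\dots<y_r<t}\prod_{i=1}^r\frac{z\,dH_0(y_i)}{1-zH(y_i)}=\exp\int_0^t\frac{z\,dH_0}{1-zH}\,.
\]

The function $\Theta(\omega)=\omega^{-1}\exp\int_0^t(\omega-H)^{-1}dH_0$ is analytic off $[0,H(t)]$, real on the rest of the real axis, and asymptotic to $1/\omega$ at infinity. Since $H$ is continuous and $0\leq dH_0\leq dH$, its argument for $\operatorname{Im}\omega>0$ lies between $-\arg(\omega-H(t))$ and $-\arg\omega$. So $\operatorname{Im}\Theta<0$ there. By Nevanlinna's representation theorem, a function with these properties is the Stieltjes transform of a probability measure on $[0,H(t)]$. Let $\pi_t$ be the image of that measure under $x\mapsto1-x$. With $z=1/\omega$ we obtain
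\begin{equation}\label{mk}
\exp\int_0^t\frac{z\,dH_0}{1-zH}=\int\frac{d\pi_t(u)}{1-z(1-u)}\,,\qquad|z|H(t)<1\,.
\end{equation}
Thus $p_j=\int(1-u)^jd\pi_t$, and (\ref{pgf}) equals $\int(1-uv)^nd\pi_t(u)$. In other words, the law of $Z_n$ is the mixture of the binomial laws $Bin(n,u)$ over $u\sim\pi_t$.

\medskip

Condition on a given observation being uncensored and equal to $t$, and let $i$ be its rank. Then $M_i-1$ is the variable $Z_{N-1}$ just described, for the other $N-1$ observations. If $Z\sim Bin(N-1,u)$, then
\[
N\,\E\frac{1-a_{Z+1}}{Z+1}=\frac1u\sum_{j=1}^N(1-a_j)\binom Nju^j(1-u)^{N-j}=\frac{1-P(u)}u\,.
\]
So $\E\hat F^P$ has density $f(t)\bar G(t)\int u^{-1}(1-P(u))\,d\pi_t$. At $z=1$, (\ref{mk}) reads $\int u^{-1}d\pi_t=1/\bar G(t)$. This proves (b).

\medskip

Differentiating (\ref{mk}) at $z=1$ gives $\bar G(t)\int u^{-2}d\pi_t=1+\int_0^t\bar H^{-2}dH_0$. By Fubini's theorem, the integral of the right side against $dF(t)$ is at most $1+\int_0^1\bar G^{-2}dG\leq1/c$. This proves (c). \qed

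\subsection*{Moments of the Kaplan--Meier measure}

The next lemma is a routine use of the martingale method of \cite{Gill}. Put
\[
\Gamma=\prod_{j<N}\Big(1+\frac{1-\delta_{(j)}}{N-j}\Big)\,.
\]
Every $W_i$, and also the missing mass $1-\sum_iW_i$, is at most $\Gamma/N$.

\begin{lemma}\label{l2}
Let $f$ be a density on $[0,1]$ and $G\in\mathcal G$. Then $\E\Gamma^4\leq c^{-30}$. If $\Phi$ is a measurable function with values in the unit ball of a Euclidean space, then $\E\|\int\Phi\,d\hat F-\int\Phi\,dF\|^2\leq C/N$, where $C$ depends only on $c$.
\end{lemma}

\begin{proof}
Let $\rho(t)=\#\{i:Y_i\geq t\}$, and let $\Gamma_t\leq N$ be the product defining $\Gamma$, restricted to $Y_{(j)}\leq t$. Censorings occur with intensity $\rho\,g/\bar G$. When $\rho\geq2$, each one multiplies $\Gamma_t$ by $\rho/(\rho-1)$, and $\rho\,[(\rho/(\rho-1))^4-1]\leq30$. Hence $\E\Gamma_t^4\leq1+30\int_0^t\E\Gamma_y^4\,dG(y)/\bar G(y)$. Gronwall's inequality gives the first claim.

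Let $\mu(t)=\E[\Phi(X)\mid X>t]$, so that $\mu'=(\mu-\Phi)f/\bar F$. Let $\hat S=1-\hat F$, and let $N_1$ count the uncensored observations. Integration by parts gives
\[
\int\Phi\,d\hat F+\hat S(Y_{(N)})\mu(Y_{(N)})-\mu(0)=\int_0^{Y_{(N)}}\frac{\hat S(t-)}{\rho(t)}\,(\Phi-\mu)(t)\Big(dN_1(t)-\rho(t)\frac{f(t)}{\bar F(t)}dt\Big)\,.
\]
The right side is a martingale integral with second moment at most $4\E\sum_iW_i^2\leq4\E\Gamma/N$. The second term on the left has norm at most $\Gamma/N$, and $\mu(0)=\int\Phi\,dF$.
\end{proof}

With (\ref{wav}), the lemma shows that $\PJ\hat F$ has integrated variance at most $C2^J/N$.

\subsection*{Growth of polynomials}

For $\eta\geq0$ let $\mathcal{E}_\eta=\{y\in\mathbb{C}:|y|+|1-y|=\cosh\eta\}$, so that $\mathcal{E}_0=[0,1]$. For a polynomial $\Psi$ write $[\Psi]_\eta=\max_{\mathcal{E}_\eta}|\Psi|$. The map $z\mapsto(2-z-z^{-1})/4$ sends the circle $|z|=e^\eta$ onto $\mathcal{E}_\eta$. The maximum principle therefore gives Bernstein's inequality
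\begin{equation}\label{bernstein}
[\Psi]_\eta\leq e^{\eta\deg\Psi}[\Psi]_0\,.
\end{equation}
By Hadamard's three circles theorem, $\log[\Psi]_\eta$ is convex in $\eta$. In particular,
\begin{equation}\label{hadamard}
[\Psi]_\xi\geq1\ \text{ and }\ 0<\xi<\eta\quad\Longrightarrow\quad[\Psi]_0\geq[\Psi]_\eta^{-\xi/(\eta-\xi)}\,.
\end{equation}
We write $\mathsf{T}_k$ for the Chebyshev polynomial of degree $k$.

\section{Proof of Proposition 1}\label{appB}

\subsection*{Upper bound}

Apply $\PJ$ to the measure with mass $\delta_i/(N\bar G(Y_i))$ at each $Y_i$. The result has mean $\PJ f$ and integrated variance at most $C2^J/N$. Take the largest $J$ with $C2^J/N\leq V$ and use (\ref{wav}).

If $NV$ is below a fixed constant, the estimator $\hat f\equiv1$ has zero variance and bias at most $L\lesssim(NV)^{-s}$. This also settles that case in Propositions \ref{p2} and \ref{p3}, so in their upper bounds we take $NV$ to be large.

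\subsection*{Lower bound}

Fix a smooth function $\psi$ with compact support in $(0,1)$, $\int\psi=0$ and $\|\psi\|_2=1$. Let $M=\lceil8NV\rceil$ and $\psi_k(t)=\sqrt M\psi(Mt-k+1)$ for $1\leq k\leq M$. For a small constant $c_1>0$, the density $f_\theta=1+\sum_k\theta_k\psi_k$ lies in $\mathcal{F}_m$ and is at least $1/2$ whenever $|\theta|\leq\varrho:=c_1M^{-s}$.

Let $\hat f$ have integrated variance at most $V$ and bias at most $b$. The function $\tau_k(\theta)=\E_\theta\langle\hat f,\psi_k\rangle$ is a polynomial in $\theta$, and $|\tau(\theta)-\theta|\leq b$. In the full data $(X_i,T_i)_{i\leq N}$, the Fisher information for $\theta_k$ is at most $2N$. The Cram\'er--Rao inequality gives $\sum_k(\partial_k\tau_k)^2\leq2NV$, and so
\[
\operatorname{div}\tau\leq\sqrt{2NVM}\leq M/2\,.
\]
The average of $\operatorname{div}(\theta-\tau)$ over the ball $|\theta|\leq\varrho$ is thus at least $M/2$. By the divergence theorem it is at most $Mb/\varrho$. Hence $b\geq\varrho/2\gtrsim(NV)^{-s}$. \qed

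\medskip

Since $\mathcal{B}_m\geq\mathcal{B}_m^G$, this also gives the first term in the lower bounds of Propositions \ref{p2} and \ref{p3}.

\section{Proof of Proposition 2}\label{appC}

Note that $\log N\leq\Lambda\leq N$. Put $d=\lfloor\sqrt{N\Lambda}/4\rfloor$, so that $\sqrt N\leq d\leq N/4$, and let
\[
P(u)=\frac{1-\mathsf{T}_d(1-2u)}{2d^2u}\,.
\]
This polynomial has degree $d-1$. At $u=\sin^2\vartheta$ it equals $\sin^2(d\vartheta)/(d\sin\vartheta)^2$. Consequently
\begin{equation}\label{fejer}
P(0)=1\,,\qquad0\leq P(u)\leq\min\{1,(d^2u)^{-1}\}\ \text{ on }[0,1]\,,\qquad P(u)\geq1\ \text{ for }u<0\,.
\end{equation}

\subsection*{Upper bound}

We first show that the coefficients of $P$ in (\ref{bern}) satisfy
\begin{equation}\label{coef}
|a_j|\leq3e^{2d^2/N}/j\,,\qquad1\leq j\leq N\,.
\end{equation}
For $j=N$ this follows from $a_N=P(1)$. For $j<N$ let $p=j/N$, $\zeta=1-p+pe^{i\vartheta}$ and $u=pe^{i\vartheta}/\zeta$. By (\ref{bern}), the $j$-th Fourier coefficient of $\vartheta\mapsto\zeta^NP(u)$ is $a_j\binom Njp^j(1-p)^{N-j}$.

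We have $|u|\geq p$ and $u\in\mathcal{E}_\eta$ with $\cosh\eta=1/|\zeta|$. Applying (\ref{bernstein}) to $uP(u)$ gives $|P(u)|\leq e^{d\eta}/(pd^2)$. For $0\leq x\leq1$,
\[
\sup_\eta\,(x\eta-\log\cosh\eta)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)\leq x^2\,.
\]
Taking $x=2d/N$ gives $e^{d\eta}\leq e^{2d^2/N}|\zeta|^{-N/2}$. Also $|\zeta|^2=1-4p(1-p)\sin^2(\vartheta/2)$. Hence, for $|\vartheta|\leq\pi$,
\[
|\zeta^NP(u)|\leq\frac{e^{2d^2/N}}{pd^2}\exp\big(-Np(1-p)\vartheta^2/\pi^2\big)\,.
\]
The last exponential has average at most $\sqrt{\pi/(4Np(1-p))}$ over $[-\pi,\pi]$. Stirling's formula gives $\binom Njp^j(1-p)^{N-j}\geq(8Np(1-p))^{-1/2}$. Since $pd^2\geq j$, (\ref{coef}) follows.

\medskip

By Lemma \ref{l1}(a), (\ref{coef}) and $M_i\geq N-i+1$,
\[
\|\hat F^P-\hat F\|_{TV}\leq3e^{2d^2/N}\sum_i\frac{W_i}{N-i+1}\leq3e^{2d^2/N}(1+\log N)\frac{\Gamma}{N}\,.
\]
Let $\hat f=\PJ\hat F^P$. By Lemma \ref{l2} and (\ref{wav}), its integrated variance is at most
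\begin{equation}\label{var2}
C\,\frac{2^J}N+C\,2^Je^{\Lambda/4}\,\frac{\log^2N}{N^2}\,.
\end{equation}
Take the largest $J$ with $2^J\leq\min\{c_2NV,d^{4/(2s+1)}\}$, where the constant $c_2\leq1$ makes the first term of (\ref{var2}) at most $V/2$. If $V<\infty$, let $\lambda=\log(N^2V)\geq\Lambda$. Then $2^J\leq\min\{e^\lambda/N,N^2\}\leq e^{2\lambda/3}$. The second term of (\ref{var2}) is thus at most $C\lambda^2e^{-\lambda/12}V\leq V/2$.

Finally, Lemma \ref{l1}(c), (\ref{fejer}) and (\ref{wav}) give
\[
\|\E\hat f-f\|_2\lesssim2^{-Js}+2^{J/2}d^{-2}\lesssim2^{-Js}\lesssim(NV)^{-s}+(N\Lambda)^{-\frac{2s}{2s+1}}\,.
\]

\subsection*{Lower bound}

Let $y_0=d^{-2}$, $K=1/c-1$ and $w=C_1y_0^{2/(2s+1)}$. Fix smooth densities $f_0$, $g_0$, $f_1$ and $g_\infty$ with compact supports in $(0,\frac14)$, $(\frac14,\frac12)$, $(\frac12,\frac34)$ and $(1,2)$, respectively. Let $f_2$ be a smooth density with compact support in $I=(\frac34,\frac34+w)$ and $\|f_2^{(s)}\|_2\leq Cw^{-s-1/2}$. Choose the constant $C_1$ so that $y_0\|f_2^{(s)}\|_2\leq c$, and put $L_0=1+\max\{\|f_0^{(s)}\|_2,\|f_1^{(s)}\|_2\}$.

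Call a probability vector $(p_0,p_1,p_2,p_3)$ \emph{admissible} if $0<p_2\leq y_0$ and $p_3=Kp_2$. For such a vector set
\[
q=\frac{p_1+p_2}{p_1+p_2+p_3}\geq c\,,\qquad f=p_0f_0+\frac{p_1f_1+p_2f_2}{q}\,,\qquad g=(1-q)g_0+qg_\infty\,.
\]
Then $(f,G)\in\mathcal{F}_0\times\mathcal{G}$, and one observation has law $\sum_ip_iQ_i$. Here $Q_i$, for $i\leq2$, is the law of $(X,1)$ with $X\sim f_i$, and $Q_3$ is the law of $(T,0)$ with $T\sim g_0$. Consider the path
\[
p(y)=\sigma^{-1}(1-y,\ y,\ y_0,\ Ky_0)\,,\qquad\sigma=1+(1+K)y_0\,.
\]
It is admissible for $0\leq y\leq1$, and along it
\[
\int_If=\theta(y):=\frac{y_0}\sigma\Big(1+\frac{Ky_0}{y+y_0}\Big)\,.
\]

Let $\hat f$ have integrated variance at most $V$ and bias at most $b$. We may assume $b\leq1$. The statistic $\hat\theta=\int_I\hat f$ has variance at most $V$ and bias at most $b\sqrt w$. Its expectation $\tau(y)$ along the path is a polynomial of degree at most $N$. Therefore
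\[
\Psi(y)=\frac{\sigma}{Ky_0^2}\,(y+y_0)\,\big(\theta(y)-\tau(y)\big)\,P(y)
\]
is a polynomial of degree at most $N+d$. By (\ref{fejer}),
\begin{equation}\label{psi2}
\Psi(-y_0)\geq1\,,\qquad[\Psi]_0\leq Cb\sqrt w/y_0\,.
\end{equation}
The point $-y_0$ lies on $\mathcal{E}_\xi$ with $\cosh\xi=1+2y_0$, so $\xi\leq2/d$.

\medskip

We claim that $[\Psi]_0\gtrsim1$. If $\Lambda=N$, this follows from (\ref{bernstein}), because $(N+d)\xi\leq C$. Otherwise $V=e^\Lambda/N^2$. Let $\eta=\sqrt{\Lambda/N}\leq1$ and $y\in\mathcal{E}_\eta$. Then $\Sigma=\sum_i|p_i(y)|$ lies in $[1,\cosh\eta]$, and the vector $p^*=(|p_i(y)|/\Sigma)_i$ is admissible. The complex measure $\sum_ip_i(y)Q_i$ has total mass one, and its variation is $\Sigma\sum_ip_i^*Q_i$. Integrating $\hat\theta-\E_{p^*}\hat\theta$ against its $N$-th tensor power gives
\[
|\tau(y)-\E_{p^*}\hat\theta|\leq\Sigma^N\sqrt V\leq e^{N\eta^2/2}\sqrt V\leq e^\Lambda\,.
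\]
Moreover $|\E_{p^*}\hat\theta|\leq2$, $|P(y)|\leq e^{d\eta}\leq e^{\Lambda}$ and $y_0^{-2}\leq N^4\leq e^{4\Lambda}$. So $[\Psi]_\eta\leq e^{C\Lambda}$. Since $\xi/\eta\leq C/\Lambda$, the claim follows from (\ref{hadamard}).

With (\ref{psi2}), we conclude that $b\gtrsim y_0/\sqrt w\asymp(N\Lambda)^{-2s/(2s+1)}$. \qed

\section{Proof of Proposition 3}\label{appD}

Note that $\cosh\gamma=(1+c)/(1-c)$. Put
\[
x_0=\frac{\sqrt\ell}N\exp\big(-2\sqrt{\gamma\ell/s}\,\big)\,,
\]
so that the second term in the proposition is $x_0^s$.

\subsection*{Lower bound}

If $V\leq1$, then $x_0^s\lesssim N^{-s}\leq(NV)^{-s}$ and Proposition \ref{p1} suffices. Let $V>1$, so that $\ell\geq\log N$. Put
\[
\eta=\tfrac12\sqrt{\gamma\ell/s}\,,\qquad w=\frac{\sqrt\ell}Ne^{-2\eta}\,,\qquad\psi_w(t)=w^{-1/2}\psi\Big(\frac{1-t}w\Big)\,,
\]
with $\psi$ as in Appendix \ref{appB}. For a small constant $c_1\in(0,1)$, the density $f_\theta=1+\theta\psi_w$ lies in $\mathcal{F}_m$ when $|\theta|\leq\theta_1:=c_1w^s$. Let $g_0$ and $g_\infty$ be continuous densities supported in $(1-2w,1-w)$ and $(1,2)$. The censoring density $(1-q)g_0+qg_\infty$ is allowed for $c\leq q\leq1$.

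The cdf of $f_\theta$ does not depend on $\theta$ on $[0,1-w]$. Hence one observation has law
\[
Q_{\theta,q}=(1-q)Q^0+qQ^1+q\theta\,\nu\,.
\]
Here $Q^0$ and $Q^1$ are the laws of an observation when $f\equiv1$ and the censoring density is $g_0$ or $g_\infty$, and $\nu$ is the signed measure $\psi_w(t)\,dt$ on $\{\delta=1\}$. For complex $\theta$ and $q$, the same formula defines a complex measure of total mass one.

\medskip

Let $Q_*=Q_{0,(1+c)/2}$. The derivative $d(Q^1-Q^0)/dQ_*$ is bounded by a constant. It vanishes outside $\{Y>1-2w\}$, an event of $Q_*$-probability $2w$. Also $\int(d\nu/dQ_*)^2dQ_*\leq2$. So for $|q|\leq e^\eta$ and $|\theta|\leq\sqrt w$,
\[
\int\Big|\frac{dQ_{\theta,q}}{dQ_*}\Big|^2dQ_*=1+\int\Big|\frac{dQ_{\theta,q}}{dQ_*}-1\Big|^2dQ_*\leq1+Ce^{2\eta}w=1+\frac{C\sqrt\ell}N\,.
\]

Let $\hat f$ have integrated variance at most $V$ and bias at most $b$. Let $\tau(\theta,q)$ be the integral of $\hat\theta=\langle\hat f,\psi_w\rangle$ against $Q_{\theta,q}^{\otimes N}$. This is a polynomial in $(\theta,q)$. In the range just described, the Cauchy--Schwarz inequality gives $|\tau(\theta,q)-\E_{Q_*}\hat\theta|\leq\sqrt Ve^{C\sqrt\ell}$. Apply Schwarz's lemma to the odd part of $\tau(\cdot,q)$ on the disc $|\theta|\leq\sqrt w$. Since $\theta_1\leq\sqrt w$, we obtain
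\begin{equation}\label{schwarz}
\Big|\frac{\tau(\theta_1,q)-\tau(-\theta_1,q)}{2\theta_1}\Big|\leq\sqrt{V/w}\;e^{C\sqrt\ell}\leq e^{\ell/2+C'\sqrt\ell}\,,\qquad|q|\leq e^\eta\,.
\end{equation}

Define the polynomial
\[
\Psi(y)=1-\frac{\tau(\theta_1,q)-\tau(-\theta_1,q)}{2\theta_1}\,,\qquad q=c+(1-c)y\,.
\]
It has three properties.
\begin{enumerate}[(i)]
\item The bias bound gives $[\Psi]_0\leq b/\theta_1$.
\item At $q=0$ the law does not depend on $\theta$. So $\Psi=1$ at $y=-c/(1-c)$, which is a point of $\mathcal{E}_\gamma$.
\item On $\mathcal{E}_\eta$ we have $|q|\leq e^\eta$, so (\ref{schwarz}) gives $[\Psi]_\eta\leq e^{\ell/2+C\sqrt\ell}$.
\end{enumerate}
By (\ref{hadamard}) and $\eta\asymp\sqrt\ell$,
\[
\frac b{\theta_1}\geq\exp\Big(-\frac{\gamma(\ell/2+C\sqrt\ell)}{\eta-\gamma}\Big)\gtrsim\exp\Big(-\frac{\gamma\ell}{2\eta}\Big)=e^{-\sqrt{s\gamma\ell}}\,.
\]
Since $\theta_1=c_1(\sqrt\ell/N)^se^{-\sqrt{s\gamma\ell}}$, this proves $b\gtrsim x_0^s$.

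\subsection*{Upper bound}

Split the sample into four independent parts of size $n=\lfloor N/4\rfloor$, and let $x_1=(\log N)^2/N$. On the terminal interval $(1-x_1,1]$ we use the coordinate $x=1-t$. Functions and measures in the variable $x$ are understood to live on this interval.

\subsubsection*{Step 1: Reflection from the left endpoint}

Choose $\lambda_1,\dots,\lambda_s$ with $\sum_i\lambda_ii^j=(-1)^j$ for $0\leq j<s$. For a measure $\nu$ put $A_\nu(x)=\sum_i\lambda_i\,\nu([0,ix])/i$. Define
\[
A=A_F\,,\qquad R(x)=\bar F(1-x)-A(x)\,,\qquad r(x)=R'(x)=f(1-x)-\sum_i\lambda_if(ix)\,.
\]
By periodicity, $r^{(j)}(0)=0$ for $j<s$. Also $\|r^{(s)}\|_2\leq C$. Hardy's inequality on $(0,x_1)$ therefore gives
\begin{equation}\label{hardy}
\|x^{-s}r\|_2+\|x^{-s-1}R\|_2\leq C\,.
\end{equation}

Let $h=r-R/x$. Since $(R/x)'=h/x$, we have
\[
r=\frac{R(x_1)}{x_1}+\mathcal{T}h\,,\qquad\text{where}\quad(\mathcal{T}h)(x)=h(x)-\int_x^{x_1}\frac{h(z)}z\,dz\,.
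\]
The operator $\mathcal{T}$ has norm at most $3$ on $\mathbb{L}_2(0,x_1)$, by the dual Hardy inequality. By Fubini's theorem it extends to measures on $(0,x_1]$, with norm at most $2$ in total variation.

For a measure $\nu$ on $[0,1]$, let $\mathcal{L}\nu$ be the measure that equals $\nu$ on $[0,1-x_1]$ and equals
\[
dA_\nu(x)+\frac{1-\nu([0,1-x_1])-A_\nu(x_1)}{x_1}\,dx
\]
on the terminal interval. The identity for $r$ says that
\begin{equation}\label{decomp}
f=\mathcal{L}F+\mathcal{T}h\,.
\end{equation}

Let $\hat F$ be the Kaplan--Meier measure of the first part. The map $\mathcal{L}$ is affine, and its linear part is bounded by a constant in total variation. By (\ref{wav}) and Lemma \ref{l2}, $\PJ\mathcal{L}\hat F$ has integrated variance at most $C2^J/N$.

Moreover, $\mathcal{L}\nu$ and $A_\nu$ depend only on the restriction of $\nu$ to $[0,1-x_1]$, where $\bar H\geq cmx_1$. There, by Lemma \ref{l1}, the density of $\E\hat F-F$ is bounded by $Ce^{-ncmx_1}$. We call a quantity \emph{negligible} if, like this one, it is uniformly smaller than every power of $1/N$. Thus $\E\mathcal{L}\hat F-\mathcal{L}F$ has negligible density.

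\medskip

If $V<N^{-1/2}$, we use $\PJ\mathcal{L}\hat F$, with $2^J$ a small multiple of $NV$. By (\ref{hardy}) and (\ref{decomp}), its bias is $\mathcal{O}(2^{-Js}+x_1^s)=\mathcal{O}((NV)^{-s})$. From now on $N^{-1/2}\leq V\leq N^\kappa$, so that $\ell\asymp\log N$. It remains to estimate $h$.

\subsubsection*{Step 2: Estimating a multiple of $h$}

Let $u(x)=\bar H(1-x)$ and $U(x)=\Prob(Y>1-x,\delta=1)$. Substituting $A=\bar F(1-x)-R$ shows that
\begin{equation}\label{wronski}
A\,U'-u\,A'=u\,\tilde h\,,\qquad\text{where}\quad\tilde h=r-\frac{f(1-x)}{\bar F(1-x)}\,R\,.
\end{equation}
Since $f\geq m$ and $f$ is H\"older continuous of order $1/2$,
\begin{equation}\label{htilde}
|\tilde h-h|\leq C\sqrt x\,|R|/x\,.
\end{equation}
Let $\hat A=A_{\hat F}$, and let $\hat u$ and $\hat U$ be the empirical versions of $u$ and $U$ from the second part. Define the signed measure
\[
\hat\sigma=\hat A\,d\hat U-\hat u\,d\hat A\qquad\text{on }(0,x_1]\,.
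\]
By independence and (\ref{wronski}), $\E\hat\sigma$ has density $u\tilde h$ up to a negligible error.

Also $\tv{\hat\sigma}\leq C\hat u(x_1)\hat F([0,sx_1])$, and $\hat F([0,sx_1])$ is at most $\Gamma/n$ times the number of lifetimes of the first part in $[0,sx_1]$. That number and $n\hat u(x_1)$ are binomial variables with means $\mathcal{O}(nx_1)$, and $nx_1\geq1$. Lemma \ref{l2} and the Cauchy--Schwarz inequality give
\begin{equation}\label{sigmatv}
\E\tv{\hat\sigma}^2\leq Cx_1^4\,.
\end{equation}

\subsubsection*{Step 3: Estimating $1/u$}

Let $k_1=\lceil3\sqrt{s\ell/\gamma}\,\rceil$. For $0\leq k\leq k_1$ write
\[
D_k(v)=\frac1{\cosh(k\gamma)}\,\mathsf{T}_k\Big(\frac{1+c-2v}{1-c}\Big)=1-\sum_{j=0}^{k-1}q_{kj}v^{j+1}\,.
\]
Then $|D_k|\leq2e^{-\gamma k}$ on $[c,1]$. The roots of $D_k$ are positive, so $\sum_j|q_{kj}|\leq D_k(-1)\leq C^k$.

Let $\hat\alpha$ be $N^{1/4}$ times the Kaplan--Meier mass of $[0,N^{-1/4}]$ in the third part, clipped to $[m,1+L]$. By Lemma \ref{l2} and H\"older continuity, $\E|\hat\alpha-f(0)|\leq CN^{-1/8}$. Let $Z(x)\sim Bin(n,u(x))$ count the observations of the fourth part that exceed $1-x$. With $(z)_j=z(z-1)\cdots(z-j+1)$, put
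\[
\hat Q_k(x)=\sum_{j=0}^{k-1}\frac{q_{kj}}{(\hat\alpha x)^{j+1}}\,\frac{(Z(x))_j}{(n)_j}\,,\qquad\hat Q_0=0\,.
\]
Then $1-u\,\E\hat Q_k=\E D_k(u/(\hat\alpha x))$. The argument of $D_k$ is bounded by a constant. Because $f(1)=f(0)$, it differs from $\bar G(1-x)\in[c,1]$ by at most $C(|\hat\alpha-f(0)|+\sqrt x)$. On a bounded interval $D_k$ has Lipschitz constant at most $C^k$, and $k\leq k_1=\mathcal{O}(\sqrt{\log N})$. Hence
\begin{equation}\label{Qbias}
|1-u\,\E\hat Q_k|\leq2e^{-\gamma k}+C^kN^{-1/8}\leq3e^{-\gamma k}\,.
\end{equation}

For the second moment, the identity $(Z)_j^2=\sum_i\binom ji^2i!\,(Z)_{2j-i}$ gives $\E(Z)_j^2\leq(nu)^j(nu+j)^j$. Using $u\leq(1+L)x$, $\hat\alpha\geq m$ and $(n)_j\geq(n/2)^j$, we obtain
\begin{equation}\label{Qvar}
\E\hat Q_k(x)^2\leq\frac{C^k}{x^2}\Big(1+\frac k{Nx}\Big)^k\,.
\end{equation}

\subsubsection*{Step 4: The estimator and its variance}

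Let $\ell'=\ell-B\sqrt\ell$, where the constant $B$ is fixed below. For $x<x_0$ put $k(x)=0$. For $x_0\leq x\leq x_1$, let $k(x)$ be the largest integer $k\in[0,k_1]$ with $(1+k/(Nx))^k\leq e^{\ell'}$. Take the largest $J$ with $2^J\leq\min\{c_2NV,1/x_0\}$, and define
\[
\hat h(dx)=\hat Q_{k(x)}(x)\,\hat\sigma(dx)\,,\qquad\hat f=\PJ\big(\mathcal{L}\hat F+\mathcal{T}\hat h\big)\,.
\]
For a small constant $c_2$, the term $\PJ\mathcal{L}\hat F$ has integrated variance at most $V/4$.

The variables $\hat Q_k$ are independent of $\hat\sigma$. Minkowski's inequality given $\hat\sigma$, together with (\ref{sigmatv}) and (\ref{Qvar}), yields $\E\|\hat h\|_{TV}^2\leq C^{k_1}x_1^4x_0^{-2}e^{\ell'}$. By (\ref{wav}) and $2^J\leq1/x_0$,
\[
\E\|\PJ\mathcal{T}\hat h\|_2^2\leq C^{k_1}x_1^4x_0^{-3}e^{\ell'}\leq N^{-1}e^{\ell'+C_2\sqrt\ell}=Ve^{(C_2-B)\sqrt\ell}\,,
\]
where $C_2$ does not depend on $B$. With $B=C_2+1$ this is at most $V/4$. So $\hat f$ has integrated variance at most $V$.

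\subsubsection*{Step 5: The bias}

We claim that
\begin{equation}\label{key}
x^se^{-\gamma k(x)}\leq Cx_0^s\,,\qquad0<x\leq x_1\,.
\end{equation}
This is clear for $x<x_0$. If $k(x)=k_1$, the left side is at most $x_1^se^{-3\sqrt{s\gamma\ell}}\leq x_0^s$. In the remaining case, $j=k(x)+1\leq k_1$ satisfies $1+j/(Nx)>e^{\ell'/j}\geq2$. Hence $x<2je^{-\ell'/j}/N$, and
\[
x^se^{-\gamma k(x)}\leq C\Big(\frac{\sqrt\ell}N\Big)^se^{-s\ell'/j-\gamma j}\leq C\Big(\frac{\sqrt\ell}N\Big)^se^{-2\sqrt{s\gamma\ell'}}\,.
\]
Since $\sqrt{\ell'}\geq\sqrt\ell-B$, (\ref{key}) follows.

\medskip

By (\ref{Qvar}), $\E|\hat Q_{k(x)}(x)|$ is at most a power of $N$. So $\E\hat h$ has density $\tilde h\,u\,\E\hat Q_{k(x)}$ up to a negligible error. We combine (\ref{htilde}), (\ref{Qbias}) and $\sqrt{x_1}\leq e^{-\gamma k_1}$ to get, up to a negligible error,
\[
|\E\hat h-h|\leq C\big(|r|+|R|/x\big)e^{-\gamma k(x)}\,.
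\]
Negligible errors are $o(x_0^s)$, because $x_0\geq N^{-2}$. Thus (\ref{hardy}) and (\ref{key}) give $\|\E\hat h-h\|_2\leq Cx_0^s$. Finally, by (\ref{decomp}) and (\ref{wav}),
\[
\|\E\hat f-f\|_2\leq\|\PJ f-f\|_2+\|\E\mathcal{L}\hat F-\mathcal{L}F\|_2+3\|\E\hat h-h\|_2\lesssim(NV)^{-s}+x_0^s\,.
\]
This completes the proof. \qed

\end{document}
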